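# Optimal Gaussian Approximation for Fully Adaptive Composition of Differentially Private Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Shenfeld showed that a composition of steps with privacy losses of size at most $\Delta$ satisfies Gaussian differential privacy up to an error $\beta$ in $\delta$ and a shift of $O(\Delta\ln(1/\beta))$ in $\varepsilon$, however many steps there are. Their proof couples a sum of independent privacy losses with a Gaussian. It does not identify the best shift, and it needs a dominating pair for each step that is fixed in advance.

We determine the worst-case shift exactly, to first order in $\Delta$, for every $\varepsilon$ and every $\chi^2$ budget, both with and without adaptivity. For small $\delta$ it is asymptotic to $\frac{\Delta}{3}\ln(1/\delta)$, and full adaptivity adds asymptotically $\Delta/6$. The coupling itself does not survive adaptivity: switching between two steps with the same mean and variance forces a coupling error of $\Omega(\sqrt{\ln t})$ after $t$ steps. We therefore prove the matching non-asymptotic bound by another route. A martingale with increments bounded by $\Delta$ and predictable variance at most $V$ is dominated in convex order by $\nu Z+\frac{\Delta}{6}Z|Z|$, where $Z$ is standard normal and $\nu^2=V+\Delta^2(1+\ln(1+V/\Delta^2))$. The term $Z|Z|/6$ is optimal at every threshold. This gives closed-form guarantees with explicit constants for fully adaptive composition, Poisson subsampling and random allocation.

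## 1 Introduction

The privacy loss of an iterative differentially private (DP) algorithm accumulates over many small steps. Central limit theorems therefore suggest that the algorithm is about as private as a Gaussian mechanism [DRS22]. Feldman and Shenfeld [FS26] made this precise for the small values of $\delta$ that matter in practice. Suppose that the privacy losses of the steps are independent and within $\Delta$ of their means. They show that the privacy profile is then that of a Gaussian with the same mean and variance, up to a *tail shift* $\beta$ in $\delta$ and a *loss shift* $C\Delta\ln(2/\beta)$ in $\varepsilon$. They also show that $\chi^2$ divergences can stand in for the variances.

This result has two limitations. First, the loss shift is only bounded from above. The proof, which does not try to optimize constants, gives $C=3692$. Second, it reaches adaptive algorithms through dominating pairs that are chosen before the algorithm runs. In *fully adaptive* composition [RRUV16], the analyst picks each mechanism and its parameters after seeing the earlier outputs, subject only to a total budget. The central limit theorem known for this setting has an additive error that is too large for small $\delta$ [TKRH26].

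We ask how small the loss shift can be made, and how much of the Gaussian approximation remains under full adaptivity.

### 1.1 Our contributions

We consider compositions in which the likelihood ratio of every step is within $\Delta$ of $1$ and the $\chi^2$ divergences of the steps sum to at most $V$.

**The exact loss shift.** Let $m$ be the Mills ratio of the normal distribution, $z=\varepsilon/\sqrt V+\sqrt V/2$ and $\zeta=z-2\sqrt V$. As $\Delta\to0$, the worst privacy profile at $\varepsilon$ is that of $\sqrt V$-Gaussian DP (GDP) with loss shift
$$
\frac{\Delta}{6}\cdot\frac{|\zeta|}{m(z)}\quad\text{without adaptivity},\qquad
\frac{\Delta}{6}\cdot\frac{|\zeta|+m(|\zeta|)}{m(z)}\quad\text{with full adaptivity},
$$
up to $O(\Delta^{5/4})$ (Theorem 3.2). As $\delta\to0$, both shifts are asymptotic to $\frac\Delta3\ln(1/\delta)$ and their difference tends to $\Delta/6$. The adaptive example uses only two binary mechanisms.

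**The coupling fails under adaptivity.** The main tool of [FS26] is a Gaussian coupling whose error does not grow with the number of steps $t$. We construct two mechanisms whose privacy losses are bounded and have the same mean and variance. An analyst who switches between them can force every coupling to have root-mean-square error $\Omega(\sqrt{\ln t})$ (Theorem 3.3).

**A matching bound with explicit constants.** We replace the coupling with a convex-order inequality for martingales (Theorem 4.2), which is optimal to first order at every threshold (Proposition 4.3). It implies that a fully adaptive composition has the $\varepsilon$ of $\mu$-GDP at a given $\delta$, for an explicit
$$
\mu\approx\sqrt V+\tfrac{\Delta}{6}\sqrt{2\ln(1/\delta)}
$$
(Corollary 4.5). For $V=1$, $\Delta=0.01$ and $\delta=10^{-6}$ the corollary gives $\mu<1.01$. In the terms of [FS26], the loss shift is $(\frac13+o(1))\Delta\ln(1/\beta)$. The constant $\frac13$ cannot be lowered even for identical independent steps (Claim 3.1).

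**Subsampling and random allocation.** For Poisson subsampling we recover the variance parameter of [FS26], while allowing the sampling rates and noise scales to be adaptive (Corollary 5.1). For random allocation the convex-order inequality applies directly (Corollary 5.2).

Our non-asymptotic results are upper bounds on the privacy profile. We do not extend the non-asymptotic lower bounds of [FS26] to adaptive compositions.

### 1.2 Related work

Rogers et al. [RRUV16] introduced fully adaptive composition. Rényi DP [FZ21], advanced composition [WRRW23] and GDP [ST22, KTH23] extend to it without loss, whereas exact composition of general trade-off functions does not [TKRH26, R+26]. Dong, Durfee and Rogers [DDR20] exhibited a cost of adaptivity for exponential mechanisms. After [FS26], the closest work is that of Tran et al. [TKRH26], which we compare with ours in Appendix A.

For independent steps, the first-order correction to the Gaussian is the classical Edgeworth term. See [EJ09] for the function $[\,\cdot-x]_+$ and [ZDLS20] for its use in privacy. The non-adaptive half of Theorem 3.2 is of this kind and serves as our baseline.

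For bounded martingales, Bolthausen [Bol82] showed that the optimal rate in Kolmogorov distance is $\ln t/\sqrt t$. Our adaptive examples borrow his idea of using skewed steps that depend on the current position. His lower bound concerns the distribution function at one point and does not exclude a coupling as in [FS26]. Upper bounds with logarithmic factors are known for the Wasserstein distance [Röl18] and for relative errors of tails [FGL13].

Theorem 4.2 is a convex-order form of the Bernstein–Freedman inequality [Fre75]. Bentkus [Ben04] compares martingales with sums of two-point variables on functions such as $[\,\cdot-x]_+^2$. Privacy profiles need the first power, and passing to it loses a constant factor. Khribch and Chérief-Abdellatif [KC26] give convex-order comparisons under Bernstein's moment condition with multiples of a fixed reference variable. Austern and Mackey [AM22] give explicit, asymptotically exact tail bounds for i.i.d. sums. Inductions with a Gaussian potential like ours go back to Lindeberg and appear in dual form in [MZ77, Bob97].

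## 2 Preliminaries

Throughout, $Z$ is a standard normal random variable with density $\varphi$ and tail $\overline\Phi$. We write $m=\overline\Phi/\varphi$ for the Mills ratio, $z_\beta=\overline\Phi^{-1}(\beta)$, and $[x]_+=\max\{x,0\}$.

### 2.1 Pairs and fully adaptive composition

Let $P$ and $Q$ be mutually absolutely continuous, with likelihood ratio $r=dP/dQ$. Their *privacy loss* is $\ln r$ under $P$. The hockey-stick and $\chi^2$ divergences are
$$
H_\kappa(P\|Q)=\mathbb E_Q[r-\kappa]_+=\sup_A\,(P(A)-\kappa Q(A)),\qquad \chi^2_{P,Q}=\mathbb E_Q(r-1)^2 .
$$
The *privacy profile* is $\varepsilon\mapsto H_{e^\varepsilon}(P\|Q)$. The distributions are *$(\varepsilon,\delta)$-close* if $H_{e^\varepsilon}$ is at most $\delta$ in both directions. As in [FS26], an algorithm is $(\varepsilon,\delta)$-DP if its output distributions before and after one element is replaced by a null element are always $(\varepsilon,\delta)$-close.

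One pair *dominates* another if its hockey-stick divergence is at least as large for every $\kappa\ge0$. In that case $\mathbb E_Q f(r)$ is at least as large for every convex $f$. A pair dominates an algorithm if it dominates all its pairs of output distributions with and without an element.

A *transcript pair* $(\mathbf P,\mathbf Q)$ consists of two distributions of a finite sequence of outputs. Its $i$-th *step* is the pair $(P_i,Q_i)$ of conditional distributions of the $i$-th output given the earlier ones. We assume these are mutually absolutely continuous and write $r_i$ for their likelihood ratio.

Running a fully adaptive composition on two adjacent datasets gives a transcript pair, where stopping early corresponds to $P_i=Q_i$. The transcript pair is a *product pair* if its steps do not depend on the earlier outputs. All conditions on steps are required to hold on every transcript.

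### 2.2 Shifted GDP

The privacy profile of $\sqrt V$-GDP is
$$
g_V(\varepsilon)=\mathbb E\big[e^{\sqrt VZ-V/2}-e^\varepsilon\big]_+=\mathbb E\big[1-e^{\varepsilon-V/2-\sqrt VZ}\big]_+=\sup_w\big(\overline\Phi(w-\sqrt V)-e^\varepsilon\overline\Phi(w)\big).
$$
Its derivative is $-e^\varepsilon\overline\Phi(\varepsilon/\sqrt V+\sqrt V/2)$. Let $\varepsilon_{\mathrm G}(V,\delta)$ be the least $\varepsilon\ge0$ with $g_V(\varepsilon)\le\delta$. Following [FS26], a pair is *$(\alpha,\beta)$-shifted $\sqrt V$-GDP* if $H_{e^\varepsilon}\le g_V(\varepsilon-\alpha)+\beta$ in both directions for all $\varepsilon\in\mathbb R$.

One function appears in both our lower and our upper bounds:
$$
\rho(z):=|z|+m(|z|)=\frac{\mathbb E\big[Z|Z|\,\mathbb 1\{Z>z\}\big]}{\varphi(z)}. \tag{1}
$$
Differentiating gives
$$
\rho'(z)=z\rho(z)-z|z|=z\,m(|z|),\qquad \rho(z)+z\rho'(z)-\rho''(z)=2|z|. \tag{2}
$$
In particular, $\rho$ is even, $1$-Lipschitz and increasing on $[0,\infty)$.

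## 3 Lower bounds for the Gaussian approximation

This section contains our examples. The proofs are in Appendix B.

For $0<\Delta<1$ and $0<v\le\Delta^2$, let $\xi$ be the mean-zero random variable with values $\Delta$ and $-v/\Delta$. It has variance $v$ and third moment $v(\Delta-v/\Delta)$. Let $B_+$ and $B_-$ be the pairs in which $Q$ is the law of $\xi$ and the likelihood ratio is $1+\xi$ and $1-\xi$, respectively. Both have $\chi^2$ divergence $v$. For $v\ll\Delta^2$, the privacy loss of $B_+$ makes rare upward jumps and that of $B_-$ makes rare downward jumps.

### 3.1 Warm-up: identical steps

Many copies of $B_+$ produce a privacy loss with a Poisson distribution. This is the standard extremal example for Bernstein's inequality, and it limits the constant in the loss shift.

**Claim 3.1 (The constant is at least 1/3).** *Fix $V>0$ and $0<c<1/3$. Let $\beta$ be sufficiently small and $\Delta=1/\ln(1/\beta)$. For all sufficiently large $t$, the product of $t$ copies of $B_+$ with $v=V/t$ is not $(c\Delta\ln(1/\beta),\beta)$-shifted $\sqrt V$-GDP.*

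### 3.2 The exact loss shift

Let $\delta_{\mathrm{ad}}(\varepsilon)$ be the supremum of $H_{e^\varepsilon}(\mathbf P\|\mathbf Q)$ over all transcript pairs, of any length, with
$$
|r_i-1|\le\Delta\ \text{ for all } i\qquad\text{and}\qquad\sum_i\chi^2_{P_i,Q_i}\le V. \tag{3}
$$
Let $\delta_{\mathrm{prod}}(\varepsilon)$ be the supremum over the product pairs among them.

**Theorem 3.2 (Exact loss shift).** *Fix $V>0$ and $\varepsilon\in\mathbb R$, and let $z=\varepsilon/\sqrt V+\sqrt V/2$ and $\zeta=z-2\sqrt V$. As $\Delta\to0$,*
$$
\delta_{\mathrm{ad}}(\varepsilon)=g_V\Big(\varepsilon-\frac{\Delta\,\rho(\zeta)}{6\,m(z)}\Big)+O(\Delta^{5/4}),\qquad
\delta_{\mathrm{prod}}(\varepsilon)=g_V\Big(\varepsilon-\frac{\Delta\,|\zeta|}{6\,m(z)}\Big)+O(\Delta^{5/4}).
$$

The second value is attained by identical steps. The first is attained by an analyst who, with remaining budget $s$, runs $B_+$ if the privacy loss so far is below roughly $\varepsilon-3s/2$, and $B_-$ otherwise. The rare jumps thus always point towards this threshold.

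As $\varepsilon\to\infty$ we have $1/m(z)\sim z\sim\zeta$ and $\ln(1/g_V(\varepsilon))\sim z^2/2$. Both shifts are therefore asymptotic to $\frac\Delta3\ln(1/\delta)$. The cost of adaptivity is
$$
\frac\Delta6\cdot\frac{m(|\zeta|)}{m(z)},
$$
which is always positive and tends to $\Delta/6$. For $V=1$ and $\delta=10^{-6}$, the two shifts are about $3.39\Delta$ and $3.14\Delta$.

The theorem also determines the reverse direction, because $H_{e^\varepsilon}(\mathbf Q\|\mathbf P)=1-e^\varepsilon+e^\varepsilon H_{e^{-\varepsilon}}(\mathbf P\|\mathbf Q)$. The same formulas hold there with $\zeta=z+\sqrt V$.

### 3.3 Dominating pairs and couplings

Neither main ingredient of [FS26] gives a bound of this accuracy for adaptive steps.

Consider dominating pairs first. The functions $[r-1]_+^2$ and $[1-r]_+^2$ are convex. A pair that dominates both $B_+$ and $B_-$ therefore has $\chi^2$ divergence at least $2\mathbb E[\xi]_+^2=2v\Delta^2/(\Delta^2+v)$. For the example above, a dominating pair nearly doubles the variance.

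One could instead try to couple the adaptive privacy loss with a Gaussian directly. For a sum $S$ of independent centered variables bounded by $\Delta$, [FS26, Lemma 3.2] provides a Gaussian $G$ of the same variance with $\mathbb P(|S-G|>C\Delta\ln(2/\beta))\le\beta$ for all $\beta\le1/2$. In particular, $\mathbb E(S-G)^2=O(\Delta^2)$. This fails under adaptivity, even if all conditional means and variances are constant.

**Theorem 3.3 (The coupling error must grow with $t$).** *There are constants $c,\mu_0>0$ and two pairs whose privacy losses have mean $\mu_0$, have variance $1/2$, and are within $1$ of $\mu_0$, with the following property. For all sufficiently large $t$ there is a $t$-step transcript pair, each step of which is one of these two pairs, whose privacy loss $L$ satisfies*
$$
\mathbb E(L-G)^2\ge c\ln t
$$
*under every coupling with $G\sim\mathcal N(t\mu_0,t/2)$.*

The analyst perturbs the law of $L$ at $\Theta(\ln t)$ different spatial scales. Each scale contributes a displacement of constant size, and these displacements are nearly orthogonal. The theorem rules out the coupling. It does not rule out the weaker comparison of distribution functions that [FS26] derive from it.

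## 4 Matching upper bounds

Theorem 3.2 is asymptotic. We now give bounds with explicit constants that hold for every number of steps. The proofs are in Appendix C. Define
$$
\nu(V,\Delta):=\sqrt{V+\Delta^2\big(1+\ln(1+V/\Delta^2)\big)} .
$$
This is at most $\sqrt V+\Delta$, and it equals $\sqrt V+O(\Delta^2\ln(1/\Delta))$ for fixed $V$.

### 4.1 A convex-order inequality

Call a mean-zero random variable $X$ *$(v,\Delta)$-Bernstein* if $v\le\Delta^2$ and
$$
\mathbb E|X|^j\le\tfrac{j!}{2}\,v\,(\Delta/3)^{j-2}\qquad\text{for all integers } j\ge2 .
$$
If $|X|\le\Delta$, this holds with $v=\operatorname{Var}(X)$, since $j!\ge2\cdot3^{j-2}$.

Let $Y_\sigma:=\sigma Z+\frac\Delta6Z|Z|$. The key property of this family is that it absorbs an independent step through a small increase of $\sigma$, with no change to the second term.

**Lemma 4.1 (One step).** *Let $X$ be $(v,\Delta)$-Bernstein and independent of $Z$. Let $\sigma>0$ and $\sigma'\ge\sigma+\frac{v}{2\sigma}\big(1+\frac{2\Delta^2}{9\sigma^2}\big)$. Then $\mathbb E[X+Y_\sigma-x]_+\le\mathbb E[Y_{\sigma'}-x]_+$ for all $x\in\mathbb R$.*

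**Theorem 4.2 (Convex-order Bernstein inequality).** *Let $M=X_1+\dots+X_t$. Suppose that, given the past, $X_i$ is $(v_i,\Delta)$-Bernstein, where $v_i$ is determined by the past and $\sum_iv_i\le V$ almost surely. Let $\nu=\nu(V,\Delta)$. Then for all $x\in\mathbb R$,*
$$
\mathbb E[M-x]_+\le\mathbb E\Big[\nu Z+\frac\Delta6Z|Z|-x\Big]_+ . \tag{4}
$$
*Moreover, every event $A$ of probability $\overline\Phi(z)$ satisfies*
$$
\big|\mathbb E[M\,\mathbb 1_A]\big|\le\varphi(z)\Big(\nu+\frac\Delta6\rho(z)\Big). \tag{5}
$$

Both variables in (4) have mean zero, so the comparison extends to all convex functions. The next statement shows that the correction term has the best possible shape as well as the best constant.

**Proposition 4.3 (Optimality at every threshold).** *Fix $V>0$ and $x\in\mathbb R$. As $\Delta\to0$, there are martingales with increments bounded by $\Delta$ and constant conditional variances summing to $V$ for which the two sides of (4) differ by $O(\Delta^{5/4})$.*

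### 4.2 Fully adaptive composition

To turn (5) into a privacy guarantee, we move from $\mathbf Q$ to $\mathbf P$ by subsampling every step at a rate $\theta$ that runs from $0$ to $1$. The derivative of the probability of an event is its correlation with a martingale, and (5) bounds this correlation.

**Theorem 4.4 (Trade-off bound).** *Let $(\mathbf P,\mathbf Q)$ be a transcript pair with $|\ln r_i|\le\ln(1+\Delta)$ for all $i$, $\sum_i\chi^2_{P_i,Q_i}\le V$ and $\sum_i\chi^2_{Q_i,P_i}\le V$. If an event has probability $\overline\Phi(z_P)$ under $\mathbf P$ and $\overline\Phi(z_Q)$ under $\mathbf Q$, then*
$$
\left|\int_{z_P}^{z_Q}\frac{dw}{\nu(V,\Delta)+\Delta\rho(w)/6}\right|\le1 .
$$

For comparison, $\sqrt V$-GDP says that $|z_Q-z_P|\le\sqrt V$. Theorem 3.2 corresponds to the GDP parameter $\sqrt V+\Delta\rho(\zeta)/6+o(\Delta)$. Since $\rho$ is $1$-Lipschitz, the two results agree up to a factor $1+O(\Delta)$ on the term $\sqrt V$.

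**Corollary 4.5 (Shifted GDP).** *Assume the conditions of Theorem 4.4 with $\Delta<12$, let $0<\beta\le1/2$, and set*
$$
\mu:=\frac{\nu(V,\Delta)+\Delta\rho(z_\beta)/6}{1-\Delta/12}.
$$
*Then:*

1. *$\mathbf P$ and $\mathbf Q$ are $(\varepsilon_{\mathrm G}(\mu^2,\beta),\beta)$-close.*
2. *The pair is $(0,\beta)$-shifted $\mu$-GDP.*
3. *The pair is $(\alpha,2\beta)$-shifted $\sqrt V$-GDP for $\alpha=(\mu-\sqrt V)z_\beta+(\mu^2-V)/2$.*

For fixed $V$ and $\Delta,\beta\to0$ we get $\alpha=(\frac13+o(1))\Delta\ln(1/\beta)$. The pairs in Claim 3.1 satisfy the hypotheses for large $t$, because the reverse $\chi^2$ divergence of $B_+$ is $v/((1+\Delta)(1-v/\Delta))$. Hence the constant $1/3$ is optimal.

## 5 Subsampling and random allocation

We apply the bounds to the two sampling schemes studied in [FS26]. The proofs are in Appendix D.

In Poisson subsampling at rate $\lambda$, each element is kept independently with probability $\lambda$. The following result allows unbounded privacy losses.

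**Corollary 5.1 (Fully adaptive subsampling).** *Suppose that step $i$ applies Poisson subsampling at rate $\lambda_i\in(0,1)$ and runs an algorithm dominated by $(P_i,Q_i)$, all chosen as functions of the earlier outputs. Let $\Delta<12$, and assume that on every transcript*
$$
\frac{\lambda_i}{1-\lambda_i}\le\Delta\ \text{ for all } i,\qquad
\sum_i\frac{\lambda_i^2\,\chi^2_{P_i,Q_i}}{1-\lambda_i}\le V,\qquad
\sum_i\lambda_i\,H_{1+\Delta/\lambda_i}(P_i\|Q_i)\le\gamma .
$$
*Then the composition is $(\varepsilon,\beta+e^\varepsilon\gamma)$-DP for $\varepsilon=\varepsilon_{\mathrm G}(\mu^2,\beta)$, with $\beta$ and $\mu$ as in Corollary 4.5.*

For private stochastic gradient descent with noise scales $\sigma_i$, we have $\chi^2_{P_i,Q_i}=e^{1/\sigma_i^2}-1$ and $H_\kappa(P_i\|Q_i)=g_{1/\sigma_i^2}(\ln\kappa)$. Halting before one of the three conditions fails is therefore a valid privacy filter in closed form. For constant parameters, $V$ is the variance parameter of [FS26, Corollary 4.5].

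In $1$-out-of-$t$ random allocation, each element is used in one of the $t$ steps, chosen independently and uniformly.

**Corollary 5.2 (Fully adaptive random allocation).** *Suppose that step $i$ is dominated by an adaptively chosen pair $(P_i,Q_i)$ with $|r_i-1|\le\Delta$, and that $\sum_i\chi^2_{P_i,Q_i}\le t\tilde V$ on every transcript. Let*
$$
Y=\nu(\tilde V/t,\Delta/t)\,Z+\frac{\Delta}{6t}Z|Z| .
$$
*Then for all $\kappa>0$, the output distributions $\mathbf P$ and $\mathbf Q$ of random allocation with and without a given element satisfy*
$$
H_\kappa(\mathbf P\|\mathbf Q)\le\mathbb E[1+Y-\kappa]_+,\qquad H_\kappa(\mathbf Q\|\mathbf P)\le\mathbb E[1-\kappa(1+Y)]_+ .
$$

Unlike [FS26, Theorem 5.2], this bound needs no common dominating pair and no smallness condition on $\Delta/t$.

**AI usage.** This paper was written by an AI system.

## Appendix A. Comparison with existing approaches

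| Method | Steps | Error relative to $\sqrt V$-GDP |
|---|---|---|
| Gaussian coupling [FS26] | fixed dominating pairs | loss shift $C\Delta\ln(2/\beta)$ and tail shift $\beta$, two-sided |
| Rényi filters [FZ21, WRRW23] | fully adaptive | a conversion loss that does not vanish as $\Delta\to0$ |
| Martingale Berry–Esseen [TKRH26] | fully adaptive | additive error $O\big(\frac{\Delta}{\sqrt V}\ln\frac{\sqrt V}{\Delta}\big)$ in the trade-off function, two-sided |
| Corollary 4.5 | fully adaptive | loss shift $(\frac13+o(1))\Delta\ln(1/\beta)$, upper bound, optimal constant |

The third row is for a total mean and variance that are fixed exactly. It gives $(\varepsilon,\delta)$-DP only when $\delta$ exceeds the additive error.

## Appendix B. Proofs for Section 3

### B.1 Proof of Claim 3.1

Let $L=\ln(1/\beta)=1/\Delta$ and fix $c'\in(c,1/3)$. As $t\to\infty$, the number $N$ of steps with $\xi=\Delta$ converges in law under $\mathbf P$ to a Poisson variable with mean $\Lambda=V(1+\Delta)/\Delta^2$. The privacy loss on the event $\{N=k\}$ converges to $k\ln(1+\Delta)-V/\Delta$.

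Take $k=\lceil\Lambda+\sqrt{2\Lambda L}+c'L\rceil$. As $L\to\infty$, the limiting privacy loss at $k$ is $V/2+\sqrt{2VL}+c'+o(1)$. Put $a=k/\Lambda-1=O(L^{-1/2})$. By Stirling's formula, the limiting probability $p$ of $\{N=k\}$ satisfies
$$
\ln\frac1p=\Lambda\Big(\frac{a^2}2-\frac{a^3}6+O(a^4)\Big)+O(\ln k)=L-\Big(\frac13-c'\Big)L\sqrt{\frac{2L}{\Lambda}}+O(\ln L).
$$
Since $\Lambda=\Theta(L^2)$, we get $p/\beta\to\infty$.

Let $\varepsilon=V/2+\sqrt{2VL}+c$. The event $\{N=k\}$ shows that $H_{e^\varepsilon}\ge p(1-e^{c-c'}-o(1))>2\beta$. On the other hand $c\Delta L=c$, so the shifted GDP guarantee would give $H_{e^\varepsilon}\le\overline\Phi(\sqrt{2L})+\beta\le2\beta$. ∎

### B.2 Proof of Theorem 3.2

Let $\kappa=e^\varepsilon$ and $\Delta\le1/4$. Implicit constants depend only on $V$ and $\varepsilon$. By the formula for $g_V'$, it suffices to show that, up to $O(\Delta^{5/4})$, the two suprema equal
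$$
g_V(\varepsilon)+\tfrac\Delta6\kappa\varphi(z)\rho(\zeta)\qquad\text{and}\qquad g_V(\varepsilon)+\tfrac\Delta6\kappa\varphi(z)|\zeta|. \tag{6}
$$

All expectations are under $\mathbf Q$. Write $X_i=r_i-1$, $v_i=\chi^2_{P_i,Q_i}$ and $R_i=r_1\cdots r_i$. Given the past, $X_i$ has mean zero and variance $v_i$. The divergence to be bounded is $\mathbb E[R_t-\kappa]_+$.

**Potentials.** Let $R>0$ and $0<s\le V+1$, and put $y=\ln R$. Extend the notation of the theorem by
$$
z=\frac{\varepsilon-y+s/2}{\sqrt s},\qquad \zeta=z-2\sqrt s,
$$
so that $(s,R)=(V,1)$ gives the original values. Let $D_j=R^j\partial_R^j=\partial_y(\partial_y-1)\cdots(\partial_y-j+1)$ and $\mathcal L=\frac12D_2-\partial_s$. Define
$$
u(s,R)=\mathbb E\big[Re^{\sqrt sZ-s/2}-\kappa\big]_+,\qquad h(s,R)=\kappa\varphi(z)\rho(\zeta).
$$
Direct differentiation gives
$$
u_2:=D_2u=2\partial_su=\frac{\kappa\varphi(z)}{\sqrt s},\qquad u_3:=D_3u=(\partial_y-2)u_2=\frac{\kappa\varphi(z)\zeta}{s}.
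$$
All these operators commute, so $\mathcal Lu=\mathcal Lu_2=\mathcal Lu_3=0$. In the variables $s$ and $x=\varepsilon-y+s/2$, the operator $\mathcal L$ becomes $\frac12\partial_x^2-\partial_s$. Using (2), we obtain
$$
\mathcal Lh=-\frac{\kappa\varphi(z)}{2s}\big(\rho(\zeta)+\zeta\rho'(\zeta)-\rho''(\zeta)\big)=-|u_3| . \tag{7}
$$

**One step.** Say that $F(s,R)$ has *order $a$* if, uniformly in $R$, we have $\partial_y^jF=O(s^{-a-j/2})$ for $j\le3$ and $\partial_s^jF=O(s^{-a-j})$ for $j\le2$.

By (2), $\rho''$ is locally Lipschitz, and $\rho$ and its first three derivatives grow at most polynomially. The third derivative exists except at $0$, which suffices for Taylor's formula. The factor $\varphi(z)$ absorbs polynomials in $z$. Hence $h$, $u_2$ and $u_3$ have orders $0$, $\frac12$ and $1$.

Let $X$ have mean zero and variance $v$, with $|X|\le\Delta$, and let $\Delta^2\le s\le s+v\le V+1$. For $F$ of order $a$, Taylor's formula in $R$ and in $s$ gives
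$$
\mathbb EF(s,R(1+X))-F(s+v,R)=v\,\mathcal LF(s,R)+O(v\Delta s^{-a-3/2}). \tag{8}
$$
For $u$ we expand one term further. Both $D_4u=(\partial_y-3)u_3$ and $\partial_s^2u=\frac12\partial_su_2$ are $O(s^{-3/2})$, so
$$
\mathbb Eu(s,R(1+X))-u(s+v,R)=\tfrac16\mathbb E[X^3]\,u_3(s,R)+O(v\Delta^2s^{-3/2}). \tag{9}
$$
Let $W=u+\frac\Delta6h$. Combining (7), (8) and (9),
$$
\mathbb EW(s,R(1+X))-W(s+v,R)=\tfrac16\big(\mathbb E[X^3]\,u_3-\Delta v\,|u_3|\big)+O(v\Delta^2s^{-3/2}). \tag{10}
$$

Set $\tau=\Delta^{3/2}$ and $s_i=\tau+V-\sum_{j\le i}v_j$. The value $s_i$ is known before step $i$, and $\tau\le s_i\le s_{i-1}\le2s_i$. Comparing with an integral, on every transcript
$$
\sum_iv_i\Delta^2s_i^{-3/2}=O(\Delta^2\tau^{-1/2})=O(\Delta^{5/4}). \tag{11}
$$

**Adaptive upper bound.** We have $|\mathbb E X^3|\le\Delta v$, so the main term in (10) is nonpositive. Also $[R-\kappa]_+\le u\le W$ by Jensen's inequality. Summing (10) over the steps gives
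$$
\mathbb E[R_t-\kappa]_+\le\mathbb EW(s_t,R_t)\le W(V+\tau,1)+O(\Delta^{5/4})=W(V,1)+O(\Delta^{5/4}).
$$
Here $W(V,1)$ is the first expression in (6).

**Removing the smoothing.** Suppose now that $\sum_iv_i=V$ on every transcript. We claim that
$$
\mathbb Eu(\tau,R_t)-\mathbb E[R_t-\kappa]_+=O(\Delta^{5/4}),\qquad \mathbb Eh(\tau,R_t)=O(\Delta^{1/2}). \tag{12}
$$
Sum (8) for $F=u_2$, with $\Delta$ in place of $\tau$ in the definition of $s_i$. The errors total $O(\Delta\int_\Delta^\infty s^{-2}ds)=O(1)$, so $\mathbb Eu_2(\Delta,R_t)=O(1)$.

With $b=\varepsilon-y$, we have $\varphi(z)=\varphi(0)\exp(-\frac{b^2}{2s}-\frac b2-\frac s8)$ and $\rho(\zeta)\le|b|/\sqrt s+O(1)$. For $s\le\tau\le\Delta/2$ it follows that
$$
u_2(s,R)=O\big(\sqrt{\Delta/s}\big)\,u_2(\Delta,R),\qquad h(s,R)=O\big(\sqrt\Delta\big)\,u_2(\Delta,R).
$$
Since $u(\tau,R)-[R-\kappa]_+=\frac12\int_0^\tau u_2(s,R)\,ds$ and $\sqrt{\tau\Delta}=\Delta^{5/4}$, this proves (12).

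**Adaptive lower bound.** Take $t=\lceil V/\Delta^3\rceil$ and $v=V/t\le\Delta^3$. Let step $i$ be $B_+$ if $u_3(s_i,R_{i-1})\ge0$, that is, if $\ln R_{i-1}\le\varepsilon-3s_i/2$. Otherwise let it be $B_-$. This transcript pair satisfies (3).

The main term in (10) is now $-\frac{v^2}{6\Delta}|u_3|=O(v\Delta^2s^{-3/2})$. By (11), $\mathbb EW(\tau,R_t)=W(V,1)+O(\Delta^{5/4})$. By (12), the same holds for $\mathbb E[R_t-\kappa]_+$.

**Product pairs.** Adding steps cannot decrease the divergence, so we may assume $\sum_iv_i=V$. Let $K_i=\sum_{j>i}\mathbb EX_j^3$. This is deterministic, and $|K_i|\le\Delta s_i$. Consider the potential
$$
u(s_i,R_i)+\tfrac16K_i\,u_3(s_i,R_i).
$$
Apply (9) to its first term and (8) to its second. Replacing $s_i$ by $s_{i-1}$ in the main term of (9) costs $O(v_i^2\Delta s_i^{-2})$. Altogether, the expectation of the potential changes by $O(v_i\Delta^2s_i^{-3/2})$ in step $i$. By (11) and (12),
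$$
\mathbb E[R_t-\kappa]_+=g_V(\varepsilon)+\frac{K_0}{6V}\,\kappa\varphi(z)\zeta+O(\Delta^{5/4}),
$$
with $z$ and $\zeta$ as in the theorem. We always have $|K_0|\le\Delta V$. The products of $t=\lceil V/\Delta^3\rceil$ copies of $B_\pm$ have $K_0=\pm\Delta V+O(\Delta^2)$. This gives the second expression in (6). ∎

### B.3 Proof of Theorem 3.3

**The two pairs.** The functions $1,x,x^2,x^3,e^{-x}$ are linearly independent on $\{0,\pm\frac12,\pm1\}$, because the fourth finite difference annihilates cubics but not $e^{-x}$. So there is a signed measure $\eta$ on these five points that integrates $1,x,x^2,e^{-x}$ to $0$ and $x^3$ to $1$.

Let $P_\pm$ be the uniform distribution plus $\pm\gamma\eta$, where the constant $\gamma>0$ is small enough for all masses to be positive. These distributions have mean $0$, variance $\frac12$ and third moments $\pm\gamma$. They share the value $\mu_0=\ln\mathbb Ee^{-X}>0$. Setting $Q_\pm(x)=e^{-x-\mu_0}P_\pm(x)$ gives two pairs with privacy loss $X+\mu_0$.

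**The analyst.** Let $\Omega$ be the set of powers of $2$ in $[t^{-1/4},t^{-1/8}]$, and let $K=|\Omega|=\Theta(\ln t)$. Put $s_j=(t-j)/2$ and
$$
f(x)=\sum_{\omega\in\Omega}\frac{\cos(\omega x)}{\omega},\qquad a_j(x)=\sum_{\omega\in\Omega}\omega^2e^{-\omega^2s_j/2}\sin(\omega x).
$$
Let $M_j$ be the sum of the first $j$ outputs. Step $j$ uses the pair with sign $e_j=+1$ if $a_j(M_{j-1})\ge0$, and $e_j=-1$ otherwise. Then $L=M_t+t\mu_0$. We work under $\mathbf P$ and write $G_0=G-t\mu_0$.

**The gap on $f$.** For $|\omega|\le1$, Taylor's formula gives
$$
\mathbb E\big[e^{\mathrm i\omega M_j}\mid\text{past}\big]=e^{\mathrm i\omega M_{j-1}}\Big(e^{-\omega^2/4}-\frac{\mathrm i\,e_j\gamma\,\omega^3}{6}+O(\omega^4)\Big). \tag{13}
$$
Take real parts, multiply by $\omega^{-1}e^{-\omega^2s_j/2}$, and sum over $j$ and $\omega\in\Omega$. The sum over $j$ telescopes, and $\sum_je^{-\omega^2s_j/2}=O(\omega^{-2})$. We obtain
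$$
\mathbb Ef(M_t)-\mathbb Ef(G_0)=\frac\gamma6\sum_{j=1}^t\mathbb E|a_j(M_{j-1})|+O(t^{-1/8}). \tag{14}
$$

Iterating (13) also gives $|\mathbb Ee^{\mathrm i\omega M_j}|\le e^{-\omega^2j/4}+O(|\omega|)$. All sums and nonzero differences of two elements of $\Omega$ have absolute value in $[t^{-1/4},2t^{-1/8}]$. Hence, for $j\ge t/2$ and $\omega,\omega'\in\Omega$,
$$
\mathbb E[\sin(\omega M_j)\sin(\omega'M_j)]=\tfrac12\mathbb 1\{\omega=\omega'\}+O(t^{-1/8}). \tag{15}
$$
The same estimate holds for $G_0$.

Fix $\omega\in\Omega$. There are $2\omega^{-2}$ indices $j$ with $s_j\in[\omega^{-2},2\omega^{-2})$, and for large $t$ they all satisfy $j-1\ge t/2$. For such $j$, every coefficient of $a_j$ is at most $1/s_j\le\omega^2$, and the coefficient at $\omega$ is at least $\omega^2/e$. By (15), for large $t$,
$$
\mathbb E|a_j(M_{j-1})|\ge\mathbb E[a_j(M_{j-1})\sin(\omega M_{j-1})]\ge\omega^2\Big(\frac1{2e}-O(Kt^{-1/8})\Big)\ge\frac{\omega^2}6 .
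$$
These sets of indices are disjoint for different $\omega$. So the right side of (14) is at least $\gamma K/18-o(1)$.

**Conclusion.** Take any coupling and let $d^2=\mathbb E(M_t-G_0)^2$. By (15), $\mathbb Ef'(G_0)^2\le K$ for large $t$. Also $|f''|\le2t^{-1/8}$. Taylor's formula and the Cauchy–Schwarz inequality give
$$
\gamma K/18-o(1)\le\sqrt K\,d+t^{-1/8}d^2 .
$$
Therefore $d^2\ge c\ln t$ for some constant $c>0$. ∎

## Appendix C. Proofs for Section 4

**Proof of Lemma 4.1.** By scaling, take $\Delta=1$. Let $q(z)=\sigma z+z|z|/6$, so that $Y_\sigma=q(Z)$. The function $U_\sigma(x)=\mathbb E[Y_\sigma-x]_+$ has as its second derivative the density $p$ of $Y_\sigma$, and
$$
p(q(z))=\frac{\varphi(z)}{\sigma+|z|/3}.
$$
Fix $x=q(z_0)$. Put $A=\sigma+|z_0|/3$ and $k=|z_0|/A$, so that $1-k/3=\sigma/A$. We first show that for all $b\ge0$,
$$
p(x\pm b)\le\frac{\varphi(z_0)}{A}\,e^{kb}\Big(1+\frac{2b}{3\sigma A}\Big). \tag{16}
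$$

Write $x\pm b=q(z)$. If $|z|\ge|z_0|$, then $p(q(z))\le\varphi(z_0)/A$ and (16) holds. Otherwise let $d=|z_0|-|z|>0$. Since $q$ is odd and increasing,
$$
b\ge\int_{|z|}^{|z_0|}\Big(\sigma+\frac w3\Big)dw\ge\frac{dA}2 .
$$
On the range of integration we have $w\le k(\sigma+w/3)$. Hence $(z_0^2-z^2)/2\le kb$, that is, $\varphi(z)\le\varphi(z_0)e^{kb}$. Moreover,
$$
\frac{A}{\sigma+|z|/3}\le1+\frac d{3\sigma}\le1+\frac{2b}{3\sigma A}.
$$
This proves (16).

For every integer $j\ge0$, the moment condition gives
$$
\mathbb E\int_0^{|X|}(|X|-b)\,b^j\,db=\frac{j!}{(j+2)!}\,\mathbb E|X|^{j+2}\le\frac v2\,j!\,3^{-j}.
$$
Expanding $e^{kb}$ in its power series, we get
$$
\mathbb E\int_0^{|X|}(|X|-b)e^{kb}\,db\le\frac v2\cdot\frac A\sigma,\qquad
\mathbb E\int_0^{|X|}(|X|-b)\,b\,e^{kb}\,db\le\frac v6\cdot\frac{A^2}{\sigma^2}.
$$
Now use Taylor's formula with integral remainder, $\mathbb EX=0$ and (16):
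$$
\mathbb E[X+Y_\sigma-x]_+=\mathbb EU_\sigma(x-X)\le U_\sigma(x)+\varphi(z_0)\,\frac v{2\sigma}\Big(1+\frac2{9\sigma^2}\Big).
$$
On the other hand,
$$
U_{\sigma'}(x)\ge\mathbb E\big[(Y_{\sigma'}-x)\mathbb 1\{Z>z_0\}\big]=U_\sigma(x)+(\sigma'-\sigma)\varphi(z_0).
$$
The assumption on $\sigma'$ completes the proof. ∎

**Proof of Theorem 4.2.** Again take $\Delta=1$, and write $\nu(s)^2=1+s+\ln(1+s)$. Let $s\ge0$, $0\le v\le1$ and $\sigma=\nu(s)$. Since $\sigma^2\ge1+s\ge1$,
$$
\Big(\sigma+\frac v{2\sigma}\Big(1+\frac2{9\sigma^2}\Big)\Big)^2\le\sigma^2+v+\Big(\frac29+\frac{121}{324}\Big)\frac v{1+s}\le\sigma^2+v+\ln\Big(1+\frac v{1+s}\Big)=\nu(s+v)^2 .
$$
Here we used $\frac29+\frac{121}{324}<\ln2$ and $\ln(1+a)\ge a\ln2$ on $[0,1]$.

Let $M_i=X_1+\dots+X_i$ and $s_i=V-\sum_{j\le i}v_j\ge0$. The value $s_i$ is known before step $i$. Lemma 4.1, applied conditionally on the past, shows that $U_{\nu(s_i)}(x-M_i)$ is a supermartingale. Its initial value is the right side of (4). Its final value is at least $[M-x]_+$ by Jensen's inequality. This proves (4).

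For (5), take $x=\nu z+\frac\Delta6z|z|$. By (4) and (1),
$$
\mathbb E[M\mathbb 1_A]\le\mathbb E[M-x]_++x\overline\Phi(z)\le\mathbb E\big[Y_\nu\mathbb 1\{Z>z\}\big]=\varphi(z)\Big(\nu+\frac\Delta6\rho(z)\Big).
$$
The same argument applies to $-M$. ∎

**Proof of Proposition 4.3.** Let $z_*=x/\sqrt V$. The right side of (4) equals
$$
\nu\varphi(z')+\tfrac\Delta6\varphi(z')\rho(z')-x\overline\Phi(z'),
$$
where $z'=z_*+O(\Delta)$ solves $\nu z'+\frac\Delta6z'|z'|=x$. The function $\sqrt V\varphi-x\overline\Phi$ is stationary at $z_*$. So the right side of (4) is
$$
\mathbb E[\sqrt VZ-x]_++\tfrac\Delta6\varphi(z_*)\rho(z_*)+O(\Delta^2\ln(1/\Delta)). \tag{17}
$$

For the left side we use the construction of Appendix B.2 with sums in place of products. The state is the current sum $y$, and a step replaces $y$ by $y+X$. Set $D_j=\partial_y^j$, $b=x-y$, $z=\zeta=b/\sqrt s$, and
$$
u(s,y)=\mathbb E[y+\sqrt sZ-x]_+,\qquad h(s,y)=\varphi(z)\rho(z).
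$$
Then $u_2=2\partial_su=\varphi(z)/\sqrt s$ and $u_3=\varphi(z)z/s$, and $\mathcal Lh=-|u_3|$ by (2). The three functions have the same orders as before. Thus (8)–(12) hold with the same proofs, with $[y-x]_+$ in place of $[R-\kappa]_+$.

Take $t=\lceil V/\Delta^3\rceil$ steps $\pm\xi$ of variance $V/t$, with the sign of $u_3$. As before, $\mathbb E[M-x]_+=u(V,0)+\frac\Delta6h(V,0)+O(\Delta^{5/4})$. This agrees with (17). ∎

**Proof of Theorem 4.4.** For $\theta\in[0,1]$, let $\mathbf Q_\theta$ be the distribution whose $i$-th conditional distribution is $(1-\theta)Q_i+\theta P_i$. Then $\mathbf Q_0=\mathbf Q$ and $\mathbf Q_1=\mathbf P$. The density of $\mathbf Q_\theta$ with respect to $\mathbf Q$ is $\prod_i(1+\theta(r_i-1))$. Therefore, for the given event $A$,
$$
\frac{d}{d\theta}\mathbf Q_\theta(A)=\mathbb E_{\mathbf Q_\theta}\Big[\mathbb 1_A\sum_iX_i\Big],\qquad X_i=\frac{r_i-1}{1+\theta(r_i-1)} .
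$$

Under $\mathbf Q_\theta$, the conditional mean of $X_i$ is $\mathbb E_{Q_i}(r_i-1)=0$. We have $|X_i|\le|r_i-1|/\min\{1,r_i\}\le\Delta$. By convexity in $\theta$, the conditional variance satisfies
$$
\mathbb E_{Q_i}\frac{(r_i-1)^2}{1+\theta(r_i-1)}\le(1-\theta)\chi^2_{P_i,Q_i}+\theta\chi^2_{Q_i,P_i}.
$$
So the conditional variances sum to at most $V$.

Write $\mathbf Q_\theta(A)=\overline\Phi(z(\theta))$. By (5), $|z'(\theta)|\le\nu+\Delta\rho(z(\theta))/6$. Dividing by the right side and integrating over $\theta$ proves the theorem. ∎

**Proof of Corollary 4.5.** Consider first an event $A$ with $\mathbf P(A)>\beta$ and $\mathbf Q(A)<1-\beta$. Then $z_P<z_\beta$ and $z_Q>-z_\beta$.

Suppose that $z_Q-z_P>\mu$. Then $[z_P,z_Q]$ strictly contains an interval $J$ of length $\mu$ that meets $[-z_\beta,z_\beta]$. The average of $\rho$ over $J$ is at most $\rho(z_\beta)+\mu/2$. By Jensen's inequality,
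$$
\int_J\frac{dw}{\nu+\Delta\rho(w)/6}\ge\frac{\mu}{\nu+\Delta\rho(z_\beta)/6+\Delta\mu/12}=1 .
$$
The integral over $[z_P,z_Q]$ is strictly larger, which contradicts Theorem 4.4. Hence $z_Q-z_P\le\mu$, and so $\mathbf P(A)-e^\varepsilon\mathbf Q(A)\le g_{\mu^2}(\varepsilon)$ for all $\varepsilon$.

Every other event has $\mathbf P(A)\le\beta$ or $\mathbf Q(A)\ge1-\beta$. In both cases $\mathbf P(A)-e^\varepsilon\mathbf Q(A)\le[1-e^\varepsilon]_++\beta$. This equals $\beta$ for $\varepsilon\ge0$, and it is always at most $g_{\mu^2}(\varepsilon)+\beta$. The hypotheses are symmetric in $\mathbf P$ and $\mathbf Q$, so the first two claims follow.

For the third claim, $\mu^2/2+\mu Z\le V/2+\sqrt VZ+\alpha$ unless $Z>z_\beta$. Hence $g_{\mu^2}(\varepsilon)\le g_V(\varepsilon-\alpha)+\beta$. ∎

## Appendix D. Proofs for Section 5

**Proof of Corollary 5.1.** Fix adjacent datasets and the outputs before step $i$. The output distributions of this step are $(1-\lambda_i)Q'+\lambda_iP'$ and $Q'$. Here $P'$ and $Q'$ are the output distributions with and without the distinguished element, averaged over the sampling of the other elements. By joint convexity of $H_\kappa$, the pair $(P_i,Q_i)$ dominates $(P',Q')$.

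Let $r=dP'/dQ'$. Clip $r$ to the interval $[a,1+\Delta/\lambda_i]$, choosing $a\in[0,1]$ so that the result $\hat r$ has mean $1$ under $Q'$. Such an $a$ exists by continuity, and $|\hat r-1|\le|r-1|$.

Let $\hat{\mathbf P}$ be the distribution whose steps have likelihood ratios $1+\lambda_i(\hat r-1)$ with respect to $\mathbf Q$. These ratios lie in $[1-\lambda_i,1+\Delta]\subseteq[1/(1+\Delta),1+\Delta]$. Both $\chi^2$ divergences of the modified step are at most $\lambda_i^2\chi^2_{P_i,Q_i}/(1-\lambda_i)$. By Corollary 4.5, $\hat{\mathbf P}$ and $\mathbf Q$ are $(\varepsilon,\beta)$-close.

Clipping changes step $i$ by at most $\lambda_iH_{1+\Delta/\lambda_i}(P_i\|Q_i)$ in total variation.ouple the steps one at a time. This shows that $\mathbf P$ and $\hat{\mathbf P}$ are within total variation distance $\gamma$, which adds at most $e^\varepsilon\gamma$ to the divergence in either direction. ∎

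**Proof of Corollary 5.2.** By joint convexity, we may fix the allocation of all other elements. Let $r_i'$ be the likelihood ratio of step $i$ with and without the distinguished element, given the earlier outputs. By domination, $|r_i'-1|\le\Delta$, and the conditional variance of $r_i'$ under $\mathbf Q$ is at most $\chi^2_{P_i,Q_i}$.

If the element is assigned to step $i$, the transcript has likelihood ratio $r_i'$. Averaging over $i$ gives $d\mathbf P/d\mathbf Q=1+M$ for the $\mathbf Q$-martingale $M=\frac1t\sum_i(r_i'-1)$. Its increments are at most $\Delta/t$ in absolute value, and its conditional variances sum to at most $\tilde V/t$. Apply (4) to $M$ and to $-M$, and use the symmetry of $Y$. ∎
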